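# One-Pass Budgeted Kernel Learning from Streams in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many examples a kernel method must store in order to learn, in one pass, a predictor as good as the batch solution. We give a randomized algorithm, StreamRepair, for any positive semidefinite kernel and any stream fixed in advance. For kernel ridge regression with arbitrary labels, its expected objective is within a factor $1+\delta$ of the optimum. It stores $m$ points and $O(m^2)$ real numbers, where $\mathbb E\,m$ is at most a constant times an information gain. For polynomially or exponentially decaying spectra, this is within a constant factor of the number of points that a kernel expansion needs in the worst case, even offline. With noisy labels and polynomial decay, the algorithm attains the batch in-sample error rate, and the same rate holds for well-specified logistic classification with bounded logits. Randomization is necessary. For a black-box kernel, a deterministic algorithm that makes $p$ passes and outputs a kernel expansion needs $\Omega(\log^2 n/p)$ points to achieve a constant factor, on streams of length $n$ for which ours needs $O(1)$ in expectation.

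## 1. Introduction

A kernel predictor is a combination of training examples, so its size grows with the data. Gomes & Krause (2010) proposed to learn such predictors from a stream on a budget. Their algorithm keeps a small *active set* and judges it on a *validation set*. Its guarantee concerns a submodular utility of the active set. It requires repeated passes and, for the variance objective, random access to the data and a condition on the kernel. They left open both classification and better ways of evaluating a model without access to all the data.

Behind that work lies a more basic question: does a learner that sees each example once need a larger budget than one that holds the whole data set?

Existing one-pass methods based on ridge leverage scores leave two gaps. First, they exceed the effective dimension by a logarithmic factor (Calandriello et al., 2017). Second, they select points, and fitting a predictor on those points to all the labels takes another pass. Fitting only the retained labels avoids that pass, but gives up the averaging of noise that a large data set provides.

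We close both gaps for the standard families of spectra. Our algorithm grows an active set by residual sampling, and records every example through its projection onto the current active set. These records are accurate for any function fixed in advance. They need not be accurate for a function fitted to them. Our main idea is to *repair* the fitted function using a small independent validation sample, which acts as a regularizer. A leave-one-out argument then replaces matrix concentration, and no logarithm appears.

The repair applies to any learner that uses the projected examples. We use it for regression with arbitrary labels and for well-specified generalized linear models, and we complement these results with two lower bounds.

## 2. Problem statement

A stream presents examples $(s_1,y_1),\dots,(s_n,y_n)$. The points and their order are arbitrary, but are fixed before the algorithm tosses its coins. The algorithm need not know $n$.

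Let $\mathcal K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. Put $\phi_t=\mathcal K(s_t,\cdot)$, so that $f(s_t)=\langle f,\phi_t\rangle$ for $f\in\mathcal H$. The algorithm can evaluate $\mathcal K$ only on points that it holds at the same time. Its output is a *kernel expansion*, a linear combination of the $\phi_t$ of the points it holds. The *budget* is the number of these points. We assume exact real arithmetic.

Let $K$ be the $n\times n$ kernel matrix, with eigenvalues $\kappa_1\ge\dots\ge\kappa_n$. Define

$$\Gamma(\nu)=\ln\det(I+K/\nu),\qquad D(\mu)=\inf_{\nu>0}\frac{\Gamma(\nu)}{\ln(1+\mu/\nu)}. \tag{2.1}$$

Here $\Gamma(\nu)$ is twice the information gain of the whole data set under a Gaussian process (GP) prior with noise variance $\nu$. Our budget will be $O(D(\mu))$. We compare it with the effective dimension $d_{\rm eff}(\mu)=\sum_j\kappa_j/(\kappa_j+\mu)$.

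**Proposition 1.** *Let $\mu>0$.*

*(a) For every spectrum,*
$$\sum_j\min\{1,\kappa_j/\mu\}\le D(\mu)\le\min\Big\{\operatorname{rank}K,\ \frac{\operatorname{tr}K}{\mu},\ \frac{\Gamma(\mu)}{\ln2}\Big\},$$
*and $\Gamma(\mu)\le d_{\rm eff}(\mu)\,(1+\ln(1+\kappa_1/\mu))$.*

*(b) If $\kappa_j\le\tau j^{-a}$ with $a>1$, then $\Gamma(\mu)$ and $D(\mu)$ are $O_a((\tau/\mu)^{1/a})$.*

*(c) If $\kappa_j\le\tau e^{-cj^\beta}$ with $c,\beta>0$ and $\mu\le\tau$, then $D(\mu)=O_{c,\beta}(\ln^{1/\beta}(2+\tau/\mu))$.*

We call a spectrum *regular* if, for fixed positive constants, one of the following holds for all $j\le n$:

- $c'\tau j^{-a}\le\kappa_j\le\tau j^{-a}$, where $a>1$;
- $\tau e^{-c'j^\beta}\le\kappa_j\le\tau e^{-cj^\beta}$.

Regularity is needed only for our claim that the budget is optimal.

For a positive operator $T$ write $\|h\|_T^2=\langle h,Th\rangle$. Given a regularization parameter $\lambda>0$, we measure errors with

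$$M=\lambda I+\sum_t\phi_t\otimes\phi_t,\qquad \|h\|_M^2=\sum_t h(s_t)^2+\lambda\|h\|^2. \tag{2.2}$$

This norm involves every point of the stream, including the discarded ones.

## 3. Examples of one-pass budgeted learning

**GP and kernel ridge regression.** The batch predictor $f^*$ minimizes

$$J_y(f)=\sum_t(y_t-f(s_t))^2+\lambda\|f\|^2. \tag{3.1}$$

It is also the GP posterior mean for noise variance $\lambda$. Write $J_y^*$ for the minimum. Since $J_y$ is quadratic,

$$J_y(f)-J_y^*=\|f-f^*\|_M^2. \tag{3.2}$$

For arbitrary labels, the natural goal is $J_y(f)\le(1+\delta)J_y^*$. For noisy labels this goal is too weak. Noise of variance $\sigma^2$ typically contributes about $n\sigma^2$ to $J_y^*$, so the guarantee permits an error per point that does not vanish. We therefore also want a bound on (3.2) that omits this contribution.

**Classification and generalized linear models.** Suppose that

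$$y_t=g(f^\circ(s_t))+\xi_t \tag{3.3}$$

for an unknown $f^\circ\in\mathcal H$. The $\xi_t$ are independent, with mean zero and variance at most $\sigma^2$. The link $g$ is known, and all its difference quotients lie in $[\alpha,1]$ for some $\alpha>0$.

Logistic classification with $|f^\circ(s_t)|\le b$ is an instance. Take $g$ to be the sigmoid on $[-b,b]$, continued linearly outside this interval, with $\alpha=g'(b)$ and $\sigma^2=1/4$.

## 4. StreamRepair for budgeted learning in one pass

A point far from the span of the active set $\mathcal A$ should be kept. A point close to that span can be replaced by its projection. StreamRepair chooses between the two at random. It also sends some of the rejected points to a validation set $\mathcal W$.

**Algorithm 1** StreamRepair, with parameters $0<\mu\le\lambda$

1. Set $\mathcal A=\mathcal W=\emptyset$.
2. For $t=1,2,\dots$:
   - Let $q_t$ be the component of $\phi_t$ orthogonal to $\operatorname{span}\{\phi_i:i\in\mathcal A\}$. Set $p_t=\min\{1,\|q_t\|^2/\mu\}$.
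   - With probability $p_t$, add $t$ to $\mathcal A$ and set $e_t=0$.
   - Otherwise set $e_t=q_t$ and, using a fresh coin, add $t$ to $\mathcal W$ with probability $p_t$.
   - Pass the projected feature $\bar\phi_t=\phi_t-e_t$ and the label $y_t$ to the base learner.
3. Let $f_{\rm base}$ be the estimate of the base learner. Return
$$\hat f=\operatorname*{argmin}_{f\in\mathcal H}\ \|f-f_{\rm base}\|_B^2+\|f\|_{\hat R}^2. \tag{4.1}$$

The operators used here and in the analysis are

$$B=\lambda I+\sum_t\bar\phi_t\otimes\bar\phi_t,\qquad R=\sum_te_t\otimes e_t,\qquad \hat R=\sum_{t\in\mathcal W}\frac{e_t\otimes e_t}{p_t}.$$

For regression, the base learner is ridge regression on the projected features:

$$f_{\rm base}=B^{-1}\sum_ty_t\bar\phi_t. \tag{4.2}$$

For the model (3.3), let $B_t$ be the value of $B$ after $t$ points. We take $f_{\rm base}=f_n$, where $f_0=0$ and

$$f_t=f_{t-1}+\alpha^{-1}\big(y_t-g(\langle f_t,\bar\phi_t\rangle)\big)B_{t-1}^{-1}\bar\phi_t. \tag{4.3}$$

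This implicit update reduces to one monotone scalar equation.

In both cases $\hat f$ is a kernel expansion on $\mathcal A\cup\mathcal W$. With $m=|\mathcal A|+|\mathcal W|$, the algorithm stores $O(m^2)$ numbers. It uses $O(m)$ kernel evaluations and $O(m^2)$ operations per point, besides the scalar equation in (4.3). See Appendix II for details.

**Accounting for the discarded points.** The operator $R$ describes what the projections missed, and it is unknown to the algorithm. We will show that $\mathbb E\,R\preceq\mu I$. Its operator norm can be larger. If the stream consists of many short vectors along $k$ orthogonal directions, the mass missed in each direction is roughly exponential with mean $\mu$. The largest of these is about $\mu\ln k$.

A fitted function depends on the same coins as $R$, so it might concentrate on the worst directions. The repair step (4.1) removes this difficulty.

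**Proposition 2.** *Condition on the labels and on the coins that determine $\mathcal A$. Let $f_{\rm base}$ and $h$ be any elements of $\mathcal H$ determined by this information. Then, over the validation coins,*
$$\mathbb E\|\hat f-h\|_M^2\le11\big(\|f_{\rm base}-h\|_B^2+\|h\|_R^2\big).$$

Thus accuracy on the projected data implies accuracy on the true data. The unknown operator $R$ appears only at the target $h$, which in our applications does not depend on the coins.

## 5. Theoretical analysis

All proofs are in Appendix I. Each guarantee for StreamRepair also applies to any fixed prefix of the stream. Label noise is always assumed independent of the algorithm's coins.

**The budget.** No stored point is ever removed, so the final budget is also the largest.

**Theorem 3.** *For every kernel and stream, $\mathbb E|\mathcal W|\le\mathbb E|\mathcal A|\le D(\mu)$. Moreover, for $\eta\in(0,1)$, with probability at least $1-\eta$,*
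$$|\mathcal A|+|\mathcal W|\le5D(\mu)+8\ln(1/\eta).$$

**Regression.** Our main result covers arbitrary and noisy labels together.

**Theorem 4.** *Let $y=z+\xi$, where $z\in\mathbb R^n$ is any fixed vector and $\xi$ has mean zero and covariance at most $\sigma^2I$. For every kernel, stream and $\lambda\ge\mu$, StreamRepair with base learner (4.2) satisfies*
$$\mathbb E\|\hat f-f^*\|_M^2\le55\,\frac\mu\lambda\,\big(J_z^*+\sigma^2D(\mu)\big),$$
*where $f^*$ is the batch solution for the labels $y$.*

*In particular, for arbitrary fixed labels and $\delta\in(0,1]$, the choice $\mu=\delta\lambda/55$ gives*
$$\mathbb E\,J_y(\hat f)\le(1+\delta)J_y^*,$$
*with at most $2D(\delta\lambda/55)$ stored points in expectation.*

The pass itself uses only $\mu$, so one pass serves every $\lambda\ge\mu$.

To see the statistical content, let $\operatorname{err}(f)=\frac1n\sum_t(f(s_t)-z_t)^2$ and $S=J_z^*+\sigma^2D(\mu)$. The bias–variance decomposition and Proposition 1(a) give $\mathbb E\operatorname{err}(f^*)\le S/n$. Theorem 4 and the triangle inequality give

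$$\sqrt{\mathbb E\operatorname{err}(\hat f)}\le\sqrt{\mathbb E\operatorname{err}(f^*)}+\sqrt{55\,\frac\mu\lambda\cdot\frac Sn}.$$

For example, suppose that $\kappa_j=O(nj^{-a})$ with $a>1$, that $z_t=f^\circ(s_t)$ with $\|f^\circ\|\le1$, and that $\sigma=O(1)$. Then $J_z^*\le\lambda$. Taking $\mu=\lambda=n^{1/(a+1)}$ gives expected error $O(n^{-a/(a+1)})$ with $O(n^{1/(a+1)})$ stored points in expectation. This is the batch minimax rate for such decay (see Yang et al., 2017).

**Classification.** In the well-specified case one pass again suffices.

**Theorem 5.** *Under the model (3.3), StreamRepair with $\mu=\lambda$ and base learner (4.3) satisfies*
$$\mathbb E\|\hat f-f^\circ\|_M^2\le\frac{55}{\alpha^2}\big(\lambda\|f^\circ\|^2+\sigma^2\Gamma(\lambda)\big).$$

For fixed $\alpha$, Proposition 1(b) yields the same rate and budget as in the preceding example.

Without a model for the labels, the stored points still support a near-optimal classifier, although fitting it may take further passes.

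**Corollary 6.** *Let $\ell_1,\dots,\ell_n$ be fixed nonnegative convex functions with 2-Lipschitz derivatives, such as logistic or squared hinge losses. Put $J_\ell(f)=\sum_t\ell_t(f(s_t))+\lambda\|f\|^2$. Then, for $\lambda\ge\mu$,*
$$\mathbb E\min_{f\in\operatorname{span}\{\phi_t:\,t\in\mathcal A\cup\mathcal W\}}J_\ell(f)\le\Big(1+55\frac\mu\lambda\Big)\min_{f\in\mathcal H}J_\ell(f).$$

**Lower bounds.** For regular spectra, access to the whole data set would save only a constant factor in the worst-case budget.

**Proposition 7.** *Fix a spectrum, $\lambda>0$ and $\delta\in(0,1]$. Let $N=|\{j:\kappa_j\ge2\delta\lambda\}|$. There are labels and a kernel matrix with this spectrum such that every random kernel expansion $f$ with $\mathbb E J_y(f)\le(1+\delta)J_y^*$ uses at least $N/2$ points in expectation.*

*If the spectrum is regular and $N\ge1$, then $D(\delta\lambda/55)=O(N)$. The implied constant depends only on the regularity constants.*

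A deterministic algorithm cannot have a budget independent of $n$ with any fixed number of passes, even when $\operatorname{tr}K/\lambda$ is bounded. In the next theorem the algorithm may store unlimited additional numbers, and each pass presents the stream in the same order.

**Theorem 8.** *Fix an integer $b\ge2$. Let $L$ be sufficiently large in terms of $b$, and put $n=b^L$ and $\lambda=n/b$. Consider a deterministic algorithm in the model of Section 2 that makes $p$ passes and holds at most $m$ points, including the current one. If $pm\le L^2/(2b)$, then there is a kernel matrix with diagonal $2$ for which, with all labels equal to $1$, its output $f$ satisfies*
$$J_y(f)\ge\frac b{20}\,J_y^*.$$

These instances have $\operatorname{tr}K/\lambda=2b$. On each of them StreamRepair achieves expected ratio $1+\delta$ in one pass, with at most $220b/\delta$ points in expectation.

## 6. Related Work

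Projecting discarded examples onto an active set is the basis of sparse online GPs (Csató & Opper, 2002) and of kernel recursive least squares (Engel et al., 2004). Both select points by deterministic rules. Sun et al. (2012) bound the size of such dictionaries through determinants.

Sampling by squared residual comes from adaptive column sampling (Deshpande & Vempala, 2006); see Epperly (2026) for a recent analysis of the offline kernel version. Bhaskara et al. (2019) use it online and prove Frobenius norm guarantees. Our rule for $\mathcal A$ is this known rule, and the log-determinant potential behind Theorem 3 follows Cohen et al. (2016). Our contributions are the repair step, the resulting guarantees for supervised learning, and Theorem 8.

Nyström regression with leverage scores attains batch accuracy using the effective dimension times a logarithmic factor (Alaoui & Mahoney, 2015; Rudi et al., 2015; Musco & Musco, 2017). The closest one-pass result is SQUEAK (Calandriello et al., 2017). It maintains a spectrally accurate dictionary of $O(d_{\rm eff}\log n)$ points, and fitting the Nyström predictor then requires the data again. Its spectral guarantee is stronger than the property we use. For graphs, streaming spectral sparsifiers are known with a logarithmic overhead (Kyng et al., 2017) and with an overhead polynomial in $\log\log n$ (Cohen-Addad et al., 2025).

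Chen & Price (2019) obtain a $(1+\delta)$-approximation for $d$-dimensional least squares from $O(d/\delta)$ labels, given access to the design. Deriving the batch error rate from such a bound requires $\delta\approx d/n$, and hence order $n$ examples. Theorem 4 avoids this because discarded points still contribute their labels.

One-pass stochastic gradient methods attain optimal rates on i.i.d. streams, either by keeping all examples (Dieuleveut & Bach, 2016) or by using random features (Carratino et al., 2018). Jézéquel et al. (2019) use growing dictionaries for the different goal of adversarial regret.

The proof of Proposition 2 uses leave-one-out stability in the manner of Bousquet & Elisseeff (2002) and Mourtada & Rosasco (2022). Update (4.3) is an implicit form of the online Newton step (Hazan et al., 2007), which Jun et al. (2017) applied to generalized linear models.

## 7. Conclusions

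For regular spectra, kernel ridge regression can be learned in one pass, in any fixed order, with an expected budget within a constant factor of the worst-case offline optimum. The validation set that makes this possible is collected during the same pass, and is no larger than the active set in expectation. The method also handles well-specified classification.

We have not determined the optimal budget for every spectrum. When the eigenvalues have large gaps, $D(\mu)$ can exceed $d_{\rm eff}(\mu)$ by an unbounded factor, which Proposition 1(a) limits to a logarithm. Whether swapping points out of the active set removes this factor remains open.

## Appendix I: Proofs

Determinants below are of operators equal to the identity plus a finite rank term.

**Proof of Proposition 1.** (a) Concavity and monotonicity give
$$\ln(1+\kappa/\nu)\ge\min\{1,\kappa/\mu\}\ln(1+\mu/\nu),$$
which proves the lower bound. The three upper bounds follow from $\nu\to0$, $\nu\to\infty$ and $\nu=\mu$. The last claim follows from $\ln(1+x)\le\frac x{1+x}(1+\ln(1+x))$, which is equivalent to $\ln(1+x)\le x$.

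(b) We have $\Gamma(\mu)\le\int_0^\infty\ln(1+\tau u^{-a}/\mu)\,du=O_a((\tau/\mu)^{1/a})$. Now apply (a).

(c) Put $\rho=\tau/\mu\ge1$ and $\nu=\mu/\rho$. Then $\Gamma(\nu)\le\sum_j\ln(1+\rho^2e^{-cj^\beta})$. There are $O(\ln^{1/\beta}(2+\rho))$ indices with $cj^\beta\le4\ln\rho$, and each contributes $O(\ln(2+\rho))$. Every other term is at most $e^{-cj^\beta/2}$, and these terms sum to $O(1)$. Divide by $\ln(1+\rho)$. □

**Proof of Proposition 2.** Under the conditioning, $B$ and all $e_t$ are fixed. If $e_t=0$, then $t\notin\mathcal W$. For $e_t\ne0$, the events $t\in\mathcal W$ are independent and have probabilities $p_t=\|e_t\|^2/\mu$. In particular, $\mathbb E\hat R=R$.

*Step 1: the validation penalty controls the true one.* The solution of (4.1) is $\hat f=(B+\hat R)^{-1}Bf_{\rm base}$. Fix $t$ with $e_t\neq0$. Define $\hat R_{-t}$ and $\hat f_{-t}$ in the same way from $\mathcal W\setminus\{t\}$. Both are independent of the event $t\in\mathcal W$.

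If $t\notin\mathcal W$, then $\hat f=\hat f_{-t}$. If $t\in\mathcal W$, the Sherman–Morrison formula gives

$$\langle e_t,\hat f\rangle=\frac{\langle e_t,\hat f_{-t}\rangle}{1+\omega_t},\qquad 0\le\omega_t=\frac{\langle e_t,(B+\hat R_{-t})^{-1}e_t\rangle}{p_t}\le\frac\mu\lambda\le1.$$

Therefore

$$\mathbb E\langle e_t,\hat f\rangle^2\le\mathbb E\langle e_t,\hat f_{-t}\rangle^2=\mathbb E\Big[\frac{\mathbf 1_{t\in\mathcal W}}{p_t}\langle e_t,\hat f_{-t}\rangle^2\Big]\le4\,\mathbb E\Big[\frac{\mathbf 1_{t\in\mathcal W}}{p_t}\langle e_t,\hat f\rangle^2\Big].$$

Summing over $t$ yields

$$\mathbb E\|\hat f\|_R^2\le4\,\mathbb E\|\hat f\|_{\hat R}^2. \tag{A.1}$$

*Step 2: comparison with $h$.* Let $F$ be the quadratic minimized in (4.1). Then $F(h)=F(\hat f)+\|h-\hat f\|_{B+\hat R}^2$. Put $\Psi=\|f_{\rm base}-h\|_B^2+\|h\|_R^2$. It follows that

$$\mathbb E\|\hat f-h\|_B^2+\mathbb E\|\hat f\|_{\hat R}^2\le\mathbb E F(h)=\Psi. \tag{A.2}$$

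Since $\phi_t=\bar\phi_t+e_t$, every $v\in\mathcal H$ satisfies $\|v\|_M\le\|v\|_B+\|v\|_R$. By (A.1), (A.2) and Cauchy–Schwarz,

$$\big(\mathbb E\|\hat f-h\|_M^2\big)^{1/2}\le\big(\mathbb E\|\hat f-h\|_B^2\big)^{1/2}+2\big(\mathbb E\|\hat f\|_{\hat R}^2\big)^{1/2}+\|h\|_R\le(\sqrt5+1)\sqrt\Psi.$$

Finally, $(\sqrt5+1)^2<11$. □

**Proof of Theorem 3.** Fix $\nu>0$, let $\mathcal A_t$ be the active set after $t$ points, and put

$$G_t=I+\frac1\nu\sum_{i\in\mathcal A_t}\frac{\phi_i\otimes\phi_i}{p_i},\qquad Z_t=\det\Big(G_t+\frac1\nu\sum_{i>t}\phi_i\otimes\phi_i\Big).$$

The determinant is affine and nondecreasing in the weight of $\phi_t\otimes\phi_t$. Step $t$ replaces the weight $1$ by a weight of conditional mean at most $1$. Hence $Z_t$ is a supermartingale, and $\mathbb E\det G_n\le Z_0=e^{\Gamma(\nu)}$.

The operator $G_{t-1}$ preserves the span of the active set and is the identity on its orthogonal complement. Adding $t$ therefore multiplies $\det G_{t-1}$ by

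$$1+\frac{\langle\phi_t,G_{t-1}^{-1}\phi_t\rangle}{\nu p_t}\ge1+\frac{\|q_t\|^2}{\nu p_t}\ge1+\frac\mu\nu.$$

Consequently,

$$\mathbb E(1+\mu/\nu)^{|\mathcal A|}\le e^{\Gamma(\nu)}. \tag{A.3}$$

Jensen's inequality gives $\mathbb E|\mathcal A|\le D(\mu)$. Also $\mathbb E|\mathcal W|=\sum_t\mathbb E[(1-p_t)p_t]\le\mathbb E|\mathcal A|$.

For the tail bound, put $D_\nu=\Gamma(\nu)/\ln(1+\mu/\nu)$. If $\nu\le\mu$, then (A.3) and Jensen's inequality give $\mathbb E2^{|\mathcal A|}\le2^{D_\nu}$. If $\nu>\mu$, then $\Gamma(\mu)\le(\nu/\mu)\Gamma(\nu)\le D_\nu$, so (A.3) at $\mu$ gives $\mathbb E2^{|\mathcal A|}\le e^{D_\nu}$. Thus $\mathbb E2^{|\mathcal A|}\le e^{D(\mu)}$.

Step $t$ multiplies $Y=2^{-|\mathcal A|}(3/2)^{|\mathcal W|}$ by a factor of conditional mean $1-p_t^2/2$. Hence $\mathbb EY\le1$. By Hölder's inequality,

$$\mathbb E(3/2)^{(|\mathcal A|+|\mathcal W|)/3}\le\mathbb E\big[(2^{|\mathcal A|})^{2/3}Y^{1/3}\big]\le e^{2D(\mu)/3}.$$

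Markov's inequality and $\ln(3/2)>2/5$ finish the proof. □

The following lemma bounds the residuals against both a fixed function and a fixed vector of coefficients.

**Lemma 9.** *For fixed $h\in\mathcal H$ and $r\in\mathbb R^n$,*
$$\mathbb E\|h\|_R^2\le\mu\|h\|^2,\qquad \mathbb E\Big\|\sum_tr_te_t\Big\|^2\le5\mu\|r\|^2,\qquad \mathbb E\operatorname{tr}R\le\mu D(\mu).$$

*Proof.* Let $\mathbb E_t$ denote expectation given the history before step $t$. Put $u_t=q_t/\|q_t\|$ if $t\in\mathcal A$, and $u_t=0$ otherwise. The nonzero $u_t$ are orthonormal, and $e_i\perp u_t$ whenever $i\ge t$.

For any $v$ determined before step $t$,

$$\mathbb E_t\langle e_t,v\rangle^2\le\mu\,\mathbb E_t\langle u_t,v\rangle^2. \tag{A.4}$$

Indeed, if $p_t=1$, the left side vanishes. Otherwise the two sides are $(1-p_t)\langle q_t,v\rangle^2$ and $\langle q_t,v\rangle^2$. Taking $v=h$ and using Bessel's inequality proves the first claim.

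Next, $\mathbb E_t\|e_t\|^2=\mu p_t(1-p_t)$. Together with Theorem 3, this proves the third claim. It also shows that $\mathbb E\|e_t\|^2\le\mu/4$.

For the second claim, let $v_t=\sum_{i\le t}r_ie_i$ and $V=\mathbb E\|v_n\|^2$. Orthogonality gives $\langle u_t,v_{t-1}\rangle=\langle u_t,v_n\rangle$. By (A.4) and Bessel's inequality,
$$\mathbb E\sum_t\langle e_t,v_{t-1}\rangle^2\le\mu V.$$
Expanding the square,

$$V=\sum_tr_t^2\,\mathbb E\|e_t\|^2+2\,\mathbb E\sum_tr_t\langle e_t,v_{t-1}\rangle\le\frac\mu4\|r\|^2+2\|r\|\sqrt{\mu V}.$$

Hence $V\le(1+\sqrt5/2)^2\mu\|r\|^2\le5\mu\|r\|^2$. □

**Proof of Theorem 4.** Let $r_t=y_t-f^*(s_t)$. Optimality gives $\lambda f^*=\sum_tr_t\phi_t$ and $r=\lambda(K+\lambda I)^{-1}y$. From (4.2),

$$B(f_{\rm base}-f^*)=\sum_t\langle e_t,f^*\rangle\bar\phi_t-\sum_tr_te_t.$$

Define $T(c,v)=\sum_tc_t\bar\phi_t+\sqrt\lambda\,v$ on $\mathbb R^n\oplus\mathcal H$. Then $B=TT^*$, so $B^{-1/2}T$ is a contraction. It follows that

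$$\|f_{\rm base}-f^*\|_B^2\le\|f^*\|_R^2+\frac1\lambda\Big\|\sum_tr_te_t\Big\|^2.$$

Proposition 2 with $h=f^*$ now gives

$$\mathbb E\|\hat f-f^*\|_M^2\le11\Big(2\,\mathbb E\|f^*\|_R^2+\frac1\lambda\mathbb E\Big\|\sum_tr_te_t\Big\|^2\Big). \tag{A.5}$$

By linearity, write $f^*=f^z+f^\xi$ and $r=r^z+r^\xi$. The noise is centered and independent of the $e_t$, so the cross terms in (A.5) vanish.

By Lemma 9, the part of the bracket that comes from $z$ is at most

$$\frac\mu\lambda\big(2\lambda\|f^z\|^2+5\|r^z\|^2\big)\le5\frac\mu\lambda J_z^*.$$

For the noise part, Proposition 1(a) and $\lambda\ge\mu$ give

$$\lambda\,\mathbb E\|f^\xi\|^2\le\sigma^2\sum_j\frac{\lambda\kappa_j}{(\kappa_j+\lambda)^2}\le\sigma^2D(\mu).$$

Applying Lemma 9 conditionally on $\xi$ shows that $2\,\mathbb E\|f^\xi\|_R^2\le2(\mu/\lambda)\sigma^2D(\mu)$. The covariance of $r^\xi$ is at most $\sigma^2I$, so

$$\mathbb E\Big\|\sum_tr_t^\xi e_t\Big\|^2\le\sigma^2\,\mathbb E\operatorname{tr}R\le\sigma^2\mu D(\mu).$$

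The noise part of the bracket is therefore at most $3(\mu/\lambda)\sigma^2D(\mu)$. This proves the first statement. For the second, take $\sigma=0$ and use (3.2) and Theorem 3. □

**Proof of Theorem 5.** Condition on the coins that determine $\mathcal A$, and let $U_t=\|f_t-f^\circ\|_{B_t}^2$. A step with $\bar\phi_t=0$ leaves $U_t$ unchanged. For any other step, put

$$l_t=\langle\bar\phi_t,B_{t-1}^{-1}\bar\phi_t\rangle,\qquad d_0=\langle\bar\phi_t,f_{t-1}-f^\circ\rangle,\qquad d=\langle\bar\phi_t,f_t-f^\circ\rangle,$$

and $\rho=y_t-g(\langle f_t,\bar\phi_t\rangle)$. Update (4.3) gives $d-d_0=\rho l_t/\alpha$ and

$$U_t-U_{t-1}=d^2+\frac{2\rho d}\alpha-\frac{(d-d_0)^2}{l_t}.$$

The slope bounds on $g$ imply $\rho d\le\xi_td+|\langle e_t,f^\circ\rangle||d|-\alpha d^2$. Using $2xy\le x^2/2+2y^2$, we obtain

$$U_t-U_{t-1}\le\frac{2\langle e_t,f^\circ\rangle^2}{\alpha^2}+\Big[-\frac{d^2}2+\frac{2\xi_td}\alpha-\frac{(d-d_0)^2}{l_t}\Big].$$

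Let $c=1/2+1/l_t$. The maximum of the bracket over all real $d$ is $(\xi_t/\alpha+d_0/l_t)^2/c-d_0^2/l_t$. Since $d_0$ is independent of $\xi_t$ and $cl_t\ge1$, its expectation is at most

$$\frac{\sigma^2}{\alpha^2}\cdot\frac{2l_t}{2+l_t}\le\frac{\sigma^2}{\alpha^2}\ln(1+l_t).$$

These logarithms sum to $\ln\det(B/\lambda)$. Because $\bar\phi_t\otimes\bar\phi_t\preceq2\phi_t\otimes\phi_t+2e_t\otimes e_t$,

$$\ln\det(B/\lambda)\le2\Gamma(\lambda)+2\operatorname{tr}R/\lambda.$$

By Lemma 9 and Proposition 1(a), the expectation of the right side is at most $(2+2/\ln2)\Gamma(\lambda)\le5\Gamma(\lambda)$.

Now use $U_0=\lambda\|f^\circ\|^2$, the bound $\mathbb E\|f^\circ\|_R^2\le\lambda\|f^\circ\|^2$, and $\alpha\le1$. They give

$$\mathbb E\big[U_n+\|f^\circ\|_R^2\big]\le\alpha^{-2}\big(4\lambda\|f^\circ\|^2+5\sigma^2\Gamma(\lambda)\big).$$

Apply Proposition 2 with $h=f^\circ$. □

**Proof of Corollary 6.** Let $h$ minimize $J_\ell$, and put $r_t=-\ell_t'(h(s_t))/2$. Then $\lambda h=\sum_tr_t\phi_t$, so $h$ is the ridge solution for the labels $y_t=h(s_t)+r_t$.

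A nonnegative function with 2-Lipschitz derivative satisfies $(\ell_t')^2\le4\ell_t$. Hence $J_y^*\le J_\ell(h)$. Smoothness also gives $J_\ell(f)\le J_\ell(h)+\|f-h\|_M^2$ for all $f$. The stored set does not depend on the labels, so Theorem 4 for these labels supplies the required function in its span. □

**Proof of Proposition 7.** Take orthogonal $\phi_j$ with $\|\phi_j\|^2=\kappa_j$. Set $y_j=\sqrt{1+\kappa_j/\lambda}$ for $j\le N$, and $y_j=0$ otherwise.

The objective separates over $j$. Each $j\le N$ contributes $1$ at the optimum, so $J_y^*=N$. Omitting such a point from the expansion adds $\kappa_j/\lambda\ge2\delta$. If $m$ points are used, the assumed guarantee therefore implies $2\delta(N-\mathbb Em)\le\delta N$.

For the second statement, let $\rho=\tau/(\delta\lambda)$. Since $N\ge1$, we have $\rho\ge2$. The lower bounds in the definition of regularity, together with $N\ge1$, give

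$$N=\Omega(\min\{n,\rho^{1/a}\})\quad\text{or}\quad N=\Omega(\min\{n,\ln^{1/\beta}(2+\rho)\}),$$

respectively. Proposition 1 gives matching upper bounds on $D(\delta\lambda/55)$. □

**Proof of Theorem 8.** We use the following theorem of Grone et al. (1984). Suppose that a partial symmetric matrix has a specified diagonal, that its specified entries form a chordal graph, and that all its fully specified principal submatrices are positive semidefinite. Then it has a positive semidefinite completion.

We run the algorithm on a reference kernel. We then change only entries that it never saw, so as to create a good predictor that it misses.

*The reference kernel.* For $0\le h\le L$, partition $\{1,\dots,n\}$ into consecutive *blocks* of length $b^h$, and call $h$ their height. Take orthonormal vectors $o_i$, one for each point, and $u_v$, one for each block $v$ of height less than $L$. From now on, sums and counts over blocks refer only to these heights. Set

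$$\phi_i^0=o_i+L^{-1/2}\sum_{v\ni i}u_v.$$

Then $\|\phi_i^0\|^2=2$. Run the algorithm on these vectors with all labels equal to $1$.

Call a point *carried* if it is held at the end of some pass. Let $\mathcal U_t$ consist of the carried points and all points held while position $t$ is read in some pass. Then
$$|\mathcal U_t|\le w:=2pm\le L^2/b.$$

The set $I_i=\{t:i\in\mathcal U_t\}$ is an interval. It is the whole stream if $i$ is carried, and otherwise it starts at $i$. Moreover, $\sum_i|I_i|\le wn$. Let $j_i$ be the least integer $j\ge0$ with $|I_i|\le b^j$.

*Values of the hidden predictor.* For a block $v$ of height $h$, define
$$\operatorname{load}(v)=\sum_{i\in v}(j_i-h)_+.$$
Call $v$ *dead* if it is the last child of its parent or if $\operatorname{load}(v)>L$. Call it *live* otherwise. Put

$$a_i=\frac1L\,\#\{\text{live }v\ni i\text{ of height at least }j_i\}\in[0,1].$$

We first show that most $a_i$ are close to $1$. The number $L(1-a_i)$ is at most $j_i$ plus the number of dead blocks containing $i$. We average these contributions over $i$.

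- By concavity, $j_i\le1+\log_b|I_i|$ has average at most $1+\log_bw$.
- Last children contribute $L/b$ on average.
- Blocks of load greater than $L$ contribute on average at most
$$\frac1{nL}\sum_v|v|\operatorname{load}(v)=\frac1{nL}\sum_i\sum_{h<j_i}b^h(j_i-h)\le\frac4{nL}\sum_i|I_i|\le\frac{4w}L.$$
Here we used $b^{j_i-1}<|I_i|$ and $\sum_{k\ge1}kb^{1-k}\le4$.

For sufficiently large $L$, it follows that

$$\frac1n\sum_i(1-a_i)\le\frac{1+\log_bw}L+\frac1b+\frac{4w}{L^2}\le\frac6b. \tag{A.6}$$

*These values are consistent with each $\mathcal U_t$.* Fix $t$, and define

$$\psi_t=L^{-1/2}\sum_{\text{live }v\ni t}u_v+\sum_{i\in\mathcal U_t}c_io_i,\qquad c_i=a_i-\frac1L\#\{\text{live }v\text{ containing }i\text{ and }t\}.$$

Then $\langle\psi_t,\phi_i^0\rangle=a_i$ for every $i\in\mathcal U_t$. To bound $c_i$, let $H_i\le L$ be the least height at which $i$ and $t$ share a block.

Suppose first that $H_i>j_i$. Then $i$ is not carried, and $0<t-i<b^{j_i}$. The block of height $H_i-1$ containing $i$ ends before $t$, so $i$ is among its last $b^{j_i}$ points. Hence the blocks containing $i$ at heights $j_i,\dots,H_i-2$ are last children, and are dead. Since $Lc_i$ counts the live blocks containing $i$ at heights in $[j_i,H_i)$, we get $|c_i|\le1/L$.

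Suppose instead that $H_i\le j_i$. Then $L|c_i|$ counts the live blocks containing both $i$ and $t$ at heights $h\in[H_i,j_i)$. Their values $j_i-h$ are distinct positive integers. Thus $(Lc_i)^2$ is at most twice the sum of these values. Summing over all such $i$ gives at most
$$2\sum_{\text{live }v\ni t}\operatorname{load}(v)\le2L^2.$$

Combining the two cases, $\|\psi_t\|^2\le1+w/L^2+2\le4$.

*The true kernel.* Specify a partial Gram matrix on $\phi_1,\dots,\phi_n$ and one further vector $\psi$. Keep the reference inner product of $i$ and $k$ whenever $I_i\cap I_k\ne\emptyset$. Set $\langle\psi,\phi_i\rangle=a_i$ and $\|\psi\|^2=4$.

The pattern is an interval graph, with $\psi$ assigned the whole stream, so it is chordal. Each clique lies in some $\mathcal U_t\cup\{\psi\}$. The corresponding submatrix is positive semidefinite, being the Gram matrix of $\{\phi_i^0:i\in\mathcal U_t\}$ and $\psi_t$ with one diagonal entry increased. A positive semidefinite completion therefore exists. Let $K$ be its restriction to the stream points.

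Every entry that the algorithm queried is unchanged, so its run on $K$ is the same. Projecting $\psi$ onto the span of the $\phi_i$ preserves its values and does not increase its norm. By (A.6),

$$J_y^*\le\sum_i(1-a_i)^2+4\lambda\le10n/b.$$

The output $f$ uses only carried points, whose entire kernel rows are unchanged. Its objective thus equals its objective under the reference kernel. Since
$$\Big\|\sum_i\phi_i^0\Big\|^2=n+\frac nL\sum_{h<L}b^h\le n+\frac{n^2}L,$$
we have, for sufficiently large $L$,

$$J_y(f)\ge n-2\|f\|\Big\|\sum_i\phi_i^0\Big\|+\lambda\|f\|^2\ge n-b-\frac{bn}L\ge\frac n2.$$

The ratio is at least $b/20$. □

## Appendix II: Implementation Details

**During the pass.** Maintain a Cholesky factor of the kernel matrix of $\mathcal A$. It represents the orthonormal basis formed by the nonzero $u_t$ of Lemma 9. One triangular solve gives $\|q_t\|^2$ and the coordinates of $\bar\phi_t$.

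Accumulate $\sum_t\bar\phi_t\otimes\bar\phi_t$ and $\sum_ty_t\bar\phi_t$ in this basis. When $\mathcal A$ grows, pad both with zeros. This is exact, because all earlier $\bar\phi_t$ are orthogonal to the new basis vector. For each validation point, store the point, $p_t$, and the coordinates of $\bar\phi_t$.

For (4.3), also maintain $B_t^{-1}$ on the active span by rank-one updates. The value $x=\langle f_t,\bar\phi_t\rangle$ solves
$$x+\frac{l_t}\alpha g(x)=\langle f_{t-1},\bar\phi_t\rangle+\frac{l_t}\alpha y_t.$$
The left side is a continuous increasing bijection of $\mathbb R$, so the solution is unique.

**At prediction time.** Extend the basis to the span of $\mathcal A\cup\mathcal W$. This span contains $f_{\rm base}$ and every $e_t$ with $t\in\mathcal W$, and it is invariant under $B$ and $\hat R$. Solving $(B+\hat R)\hat f=Bf_{\rm base}$ there takes $O(m^3)$ operations. Each subsequent prediction takes $m$ kernel evaluations.
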